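# Differentially Private Distributed Online Learning with an Additive Cost of Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ learners who face adversarial convex Lipschitz losses in $\mathbb R^d$ for $T$ rounds and communicate over a network with delay $\tau$. No party is trusted, so all of their communication must be $\epsilon$-differentially private. In earlier regret bounds for this problem, the cost of privacy is multiplied by $\sqrt T$. We give a one-pass, polynomial-time algorithm with expected regret
$$O\big(m\sqrt{\tau T}\big)+\tilde O\big(\sqrt m\,d^{3/2}/\epsilon\big).$$
The first term is the optimal non-private regret, and the second depends on $T$ only through logarithms. We assume neither smoothness nor strong convexity. We also prove a lower bound of $\Omega\big((\sqrt m\,d+d^{3/2})/\epsilon\big)$ for all interactive protocols, so none of the exponents of $m$, $d$ and $1/\epsilon$ can be lowered on its own. Without convexity, two learners already pay a cost exponential in $d$.

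## 1 Introduction

Hospitals, banks and regional data centers each observe their own stream of data, and they would predict better by learning together. The messages they exchange can expose individual records, and often there is no server that all of them trust. Li, Zhou, Chen and Jiang [1] formulated this problem as distributed online convex optimization with differentially private messages.

For convex losses they state a regret bound of order $m^2d\sqrt T/\epsilon$, times a mixing factor of the network. The exponent of $T$ is the non-private one, but privacy multiplies the whole regret by $d/\epsilon$. One would like to know whether privacy can instead be paid for once, so that in the long run the private network learns at the non-private rate.

We show that it can. For linear losses this is known [5]: the learners release noisy prefix sums of gradients, and the noise averages out. For a convex loss with a kink near the prediction, the noise is paid for in every round. Our algorithm therefore shrinks the noise in the directions where it has met curvature. This creates three difficulties.

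1. Less noise in a direction requires a smaller stepsize in that direction. We pay for this with the gap between the losses and their linearizations.
2. The matrix that shapes the noise must be private, and it must also increase with time. We build a private matrix counter with positive semidefinite increments.
3. The observed curvature depends on the noise it is meant to shape. We remove this dependence with a chain of logarithmically many stages. Each stage uses the curvature seen by its predecessor and halves a potential that bounds the regret.

The contributions are as follows.

- We give an $\epsilon$-differentially private distributed algorithm with regret $O(m\sqrt{\tau T})+\tilde O(\sqrt m\,d^{3/2}/\epsilon)$ (Theorems 1 and 2). Under $(\epsilon,\delta)$-privacy, $d^{3/2}$ improves to $d\sqrt{\log(1/\delta)}$ (Theorem 3).
- The algorithm reads each loss once, communicates only noisy sums and runs in polynomial time. It also gives an offline learning guarantee (Theorem 4).
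- We prove that every protocol has regret $\Omega((\sqrt m\,d+d^{3/2})/\epsilon)$ when $T\ge d^2/\epsilon$ (Theorem 5). For such horizons our privacy term is optimal up to logarithms whenever $d$ or $m$ is bounded. When both grow, a gap of $\min\{\sqrt m,\sqrt d\}$ remains.
- We show that convexity is needed once the trusted server is removed (Proposition 1).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the algorithm, with privacy in Section 4.1 and regret in Section 4.2. Section 5 treats offline learning, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Yan et al. [2] studied distributed online learning without differential privacy. Wan et al. [3] determined its optimal regret up to logarithms. Their lower bound on cycles, where $\tau=\Theta(m)$, reads $\Omega(m\sqrt{\tau T})$. For stochastic data and approximate privacy, additive rates without a trusted server are known [4]. Those results do not cover adversarial streams.

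Centralized private online learning was studied by Jain et al. [6] and by Thakurta and Smith [7], using the tree mechanism of [8], [9]. Agarwal and Singh [5] obtained an additive cost for linear losses. For general convex losses under approximate privacy, Kairouz et al. [10] give $\tilde O(d^{1/4}\sqrt{T/\epsilon})$, and Asi et al. [11] give $\tilde O(\sqrt T+T^{1/3}\sqrt d/\epsilon^{2/3})$.

The closest result is the recent centralized bound $\tilde O(d^2\sqrt T+d^5/\epsilon)$ of [12]. It runs a private experts algorithm on a net and takes time $T^{O(d)}$. That paper leaves open an optimal rate in polynomial time, which our case $m=1$ provides for convex losses and $T\ge d^2/\epsilon$. Its method does not use convexity, so by Proposition 1 it cannot carry over to learners who distrust each other.

We borrow several tools:

- The square-root preconditioner is that of full-matrix AdaGrad [13].
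- Shrinking a Gaussian according to smoothed Hessians comes from bandit convex optimization [14], [15].
- The chain of stages is in the spirit of online boosting [16].
- Constraints are handled as in [17], and delays as in [18].
- The matrix increments have the form of a Nyström approximation.

The lower bounds use conditional independence given a transcript [19], packing [20], and repeated queries to one secret [21].

## 3 Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_A^2=v^\top Av$. $\mathrm{Pro}_W$ is the projection onto $W$, and $\xi$ is a standard Gaussian vector. $\tilde O$ hides powers of $\log(mdT)$.

**Distributed online learning.** In round $t$, learner $i$ predicts $w_t^i\in W$, observes its own loss $f_t^i$, and communicates.

**Assumption 1.** $W$ is a closed convex subset of the unit ball of $\mathbb R^d$. The losses are convex and 1-Lipschitz on $\mathbb R^d$. They are chosen arbitrarily before the first round.

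For radius $D$ and Lipschitz constant $L$, all regret bounds are multiplied by $DL$.

**Assumption 2.** A message posted after round $t$ can be relayed to every learner by the end of round $t+\tau$, where $1\le\tau\le T$.

On a fixed graph, $\tau$ is at most the diameter. If the graph varies and the union of any $N$ consecutive graphs is strongly connected, as in [1], then $\tau\le mN$.

**Definition 1.** A protocol is $\epsilon$-differentially private [22] if replacing one loss $f_t^i$ changes the probability of any event about all messages and predictions by a factor of at most $e^\epsilon$. Throughout, $0<\epsilon\le1$.

**Definition 2.** The regret of learner $i'$ is
$$R_D=\sum_{t=1}^T\sum_{i=1}^m f_t^i(w_t^{i'})-\min_{u\in W}\sum_{t=1}^T\sum_{i=1}^m f_t^i(u).$$

**Dyadic intervals.** These are the sets $\{a2^b+1,\dots,(a+1)2^b\}$ with integers $a,b\ge0$. We write $\mathcal D(k)$ for the partition of $\{1,\dots,k-1\}$ into dyadic intervals given by the binary expansion of $k-1$.

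## 4 Differentially Private Distributed Online Learning

**Preprocessing.** Put $\varsigma=1/(mT\sqrt d)$, and replace each loss $f$ by
$$\tilde f(x)=\mathbb E\big[f(x+\varsigma\xi)+\mathrm{dist}(x+\varsigma\xi,W)\big].$$
This function is smooth, convex and 2-Lipschitz, and $\nabla^2\tilde f\preceq(2/\varsigma)I$. Moreover $f(\mathrm{Pro}_W x)\le\tilde f(x)$ for all $x$, and $\tilde f(u)\le f(u)+2/(mT)$ for $u\in W$. At a total cost of 2, we may therefore play points outside $W$ against the preprocessed losses and predict their projections.

**Blocks.** Divide the rounds into blocks of length $\tau$. Run one copy of the algorithm on the odd blocks and another on the even blocks. By Assumption 2, each copy receives all of its messages before its next block starts.

We describe one copy. Its blocks are the *steps* $k=1,\dots,K$, and $F_k$ is the sum of all preprocessed losses in step $k$. Thus $F_k$ is $G$-Lipschitz with $G=2m\tau$, and $GK\le4mT$.

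**Homogeneous coordinates.** Let $n=d+1$, and let $\mathcal B$ be the ball of radius 2 in $\mathbb R^d$. For $x\in\mathcal B$, define $U_x:\mathbb R^n\to\mathbb R^d$ by $U_x(y_0,y')=y'-y_0x$. Then $\|U_x\|\le3$. For $\hat u=(1,u)$ we have $U_x\hat u=u-x$.

**Parameters.** Let $h=\lceil C_0\log(2mdT)\rceil$ for a sufficiently large absolute constant $C_0$. Each step lies in at most $h$ dyadic subintervals of $\{1,\dots,K\}$, and $|\mathcal D(k)|\le h$. Set
$$\Lambda=G\sqrt K+\frac{\sqrt m\,n^{3/2}h^{10}}{\epsilon},\qquad s=\frac1{nh^5},\qquad\beta=\frac{s}{h^3\Lambda},\qquad\theta=\frac1{h^2},$$
$$\mu_1=\frac{48\sqrt n\,h^2}{\epsilon},\qquad\mu_2=\frac{96\,n}{h\Lambda\epsilon}.$$

**Stages.** At step $k$, each stage $j=0,\dots,h$ has a public point $x_k^j\in\mathcal B$ and a public $n\times n$ matrix $Q_k^j\succeq I$. Put $U_k^j=U_{x_k^j}$ and $S_k^j=s(Q_k^j)^{-1/2}$. For a preprocessed loss $f$ of step $k$, and with $p=x_k^j+U_k^jS_k^j\xi$, define
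$$g_k^j[f]=\mathbb E\,\nabla f(p),\qquad H_k^j[f]=(U_k^j)^\top\,\mathbb E\,\nabla^2f(p)\,U_k^j. \tag{1}$$
We write $g_k^j$ and $H_k^j$ for the same quantities with $F_k$ in place of $f$.

---

**Algorithm 1** (one copy)

Set $Q_1^j=I$ for all $j$. For $k=1,\dots,K$:

1. Set $x_k^0=0$. For $j=1,\dots,h$, every learner computes
$$\tilde\Sigma_k^j=\sum_{\mathcal I\in\mathcal D(k)}\tilde v_{\mathcal I}^j+G\sum_{r<k}(U_r^{j-1})^\top e_r^j,$$
$$\bar x_k^j=x_k^{j-1}-\Lambda^{-1}U_k^{j-1}(Q_k^{j-1})^{-1/2}\,\tilde\Sigma_k^j,\qquad x_k^j=\mathrm{Pro}_{\mathcal B}\,\bar x_k^j.$$
Let $e_k^j$ be the unit vector along $\bar x_k^j-x_k^j$, or $0$ if these points coincide.

2. Every learner predicts $\mathrm{Pro}_W\,x_k^h$ throughout the block.

3. For each dyadic interval $\mathcal I$ ending at $k$ and each stage $j$, every learner posts the following sums over $r\in\mathcal I$ and over its own losses $f$ of step $r$. Every entry receives independent noise.
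   - If $j\ge1$, the vector $\sum(U_r^{j-1})^\top g_r^j[f]$, with Laplace noise of scale $\mu_1$.
   - Two copies of the matrix $\beta(Q_k^j)^{-1/2}\big(\sum H_r^j[f]\big)(Q_k^j)^{-1/2}$, with Laplace noise of scale $\mu_2$.

4. Adding the posts of all learners gives $\tilde v_{\mathcal I}^j$ and two matrices. Call the first $\tilde M$, and call the symmetric part of the second $\tilde M'$. Obtain $C$ from $\tilde M'$ by inverting the eigenvalues that are at least $\theta$ and setting the others to zero. Put $X_{\mathcal I}^j=\tilde MC\tilde M^\top$.

5. Set $Q_{k+1}^j=Q_k^j+\sum_{\mathcal I\text{ ending at }k}(Q_k^j)^{1/2}X_{\mathcal I}^j(Q_k^j)^{1/2}$.

---

Since $C\succeq0$, we have $I\preceq Q_k^j\preceq Q_{k+1}^j$ for every value of the noise. We omit the index $j$ when only one stage is involved.

### 4.1 Privacy Analysis

**Lemma 1 (Sensitivity).** For a preprocessed loss $f$ of step $r$ and any $k\ge r$,
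$$\|(U_r^{j-1})^\top g_r^j[f]\|\le6,\qquad\|Q_k^{-1/2}H_r[f]Q_k^{-1/2}\|_F\le6/s.$$

*Proof.* The first bound follows from $\|U_x\|\le3$ and $\|\nabla f\|\le2$. Gaussian integration by parts gives
$$S_rH_r[f]S_r=\mathbb E\big[S_rU_r^\top\nabla f(p)\,\xi^\top\big]. \tag{2}$$
The coordinates of $\xi$ are orthonormal in $L^2$. Bessel's inequality therefore bounds the Frobenius norm of (2) by $(\mathbb E\|S_rU_r^\top\nabla f(p)\|^2)^{1/2}\le6s$. This is the case $k=r$.

For $H\succeq0$, the matrix $Q^{-1/2}HQ^{-1/2}$ has the same eigenvalues as $H^{1/2}Q^{-1}H^{1/2}$. These decrease as $Q$ increases, which gives the case $k>r$. ∎

**Theorem 1.** Algorithm 1 is $\epsilon$-differentially private.

*Proof.* Fix a sequence of posts. It determines all the points, the matrices $Q_k^j$ and the predictions. Its density is a product of Laplace densities centered at the sums in line 3.

Replacing one loss changes one summand, in at most $h$ intervals and at most $2h$ stages of one copy. By Lemma 1, each affected vector moves by at most $12\sqrt n$ in $\ell_1$ norm. Each affected matrix moves by at most $12n\beta/s$ in entrywise $\ell_1$ norm. The log-density therefore changes by at most
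$$2h^2\Big(\frac{12\sqrt n}{\mu_1}+2\cdot\frac{12n}{h^3\Lambda\mu_2}\Big)=\epsilon.\qquad∎$$

The same argument protects a learner when all the others pool their data and their noise.

### 4.2 Regret Analysis

For an interval $\mathcal I$ ending at $k$, let
$$M_{\mathcal I}=\beta Q_k^{-1/2}\Big(\sum_{r\in\mathcal I}H_r\Big)Q_k^{-1/2}.$$
The two aggregated matrices are $M_{\mathcal I}+N$ and $M_{\mathcal I}+N'$, where $N$ and $N'$ are noise. Also put
$$q_k^j=(U_k^{j-1})^\top(g_k^j+Ge_k^j).$$
Then $\|q_k^j\|\le6G$ and $\tilde\Sigma_k^j=\sum_{r<k}q_r^j+Z_k^j$, where $Z_k^j$ is a sum of at most $h$ aggregated noise vectors.

**Lemma 2.** Let $\eta=h^{-8}$. There is an event of probability at least $1-1/(mT)$, conditioned on which the aggregated noise vectors and matrices remain independent and satisfy the following.

1. The coordinates of $Z_k^j$ are independent, symmetric and bounded by $\Lambda s/4$.
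2. Every noise matrix $N$ has $\|N\|\le\eta$ and $\mathbb EN=0$. For every fixed $C\succeq0$, we have $\mathbb E[NCN^\top]\preceq(\eta^2/n)\,\mathrm{tr}(C)\,I$.

*Proof.* A sum $Y$ of $m$ independent Laplace variables of scale $\mu$ satisfies
$$\mathbb E\,e^{Y/(2\sqrt m\mu)}=(1-1/(4m))^{-m}\le4/3.$$
Hence $|Y|\le h\sqrt m\mu$ except with probability $3e^{-h/2}$. Condition every aggregated noise entry on this bound. Then
$$\|Z_k^j\|_\infty\le h^2\sqrt m\mu_1\le48\Lambda s/h\le\Lambda s/4.$$

An $n\times n$ matrix with independent centered entries bounded by $a$ has norm $O(a(\sqrt n+\sqrt h))$ except with probability $2e^{-h}$ [23, Theorem 4.4.5]. We may thus also condition each noise matrix on $\|N\|\le h^2\sqrt{mn}\,\mu_2$. This bound is at most $96h^{-9}\le\eta$, and the entries are then at most $\eta/\sqrt n$.

The conditional law of $N$ is invariant under changing the sign of a row or of a column. Its entries are therefore centered and uncorrelated, which gives part 2. A union bound over $O(Khn^2)$ events finishes the proof. ∎

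Conditioning on this event changes the expected regret by $O(1)$, and we assume it from now on. Fix a comparator $u\in W$. For each stage define
$$\gamma_k=\mathrm{tr}(S_kH_kS_k),\qquad b_k=F_k(u)-F_k(x_k)-\langle g_k,u-x_k\rangle+\gamma_k .$$
The next lemma shows that $\gamma_k$ bounds the cost of noise, and that the linearization gap $b_k$ controls the curvature in the direction of $u$.

**Lemma 3.** With $p=x_k+U_kS_k\xi$:

1. $\mathbb E_\xi F_k(p)\le F_k(x_k)+\gamma_k$.
2. $\langle g_k,x_k-z\rangle\ge F_k(x_k)-F_k(z)-\gamma_k$ for all $z$. In particular, $b_k\ge0$.
3. $\|S_kH_k\hat u\|\le h(b_k+\gamma_k)+6Ge^{-h^2/2}$.

*Proof.* Drop the index $k$, and let
$$D(z)=F(z)-F(p)-\langle\nabla F(p),z-p\rangle\ge0.$$
Taking the trace in (2) gives $\gamma=\mathbb E\langle\nabla F(p),p-x\rangle$. Hence
$$0\le\mathbb ED(z)=F(z)-\mathbb EF(p)-\langle g,z-x\rangle+\gamma.$$
The choice $z=x$ gives part 1. Since $\mathbb EF(p)\ge F(x)$, we also get part 2, together with $\mathbb ED(x)\le\gamma$ and $\mathbb ED(u)\le b$.

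Next let
$$\psi=D(x)-D(u)=\langle\nabla F(p),u-x\rangle+F(x)-F(u).$$
Then $\mathbb E|\psi|\le b+\gamma$ and $|\psi|\le6G$. Since $U\hat u=u-x$, integration by parts gives $SH\hat u=\mathbb E[\psi\xi]$. For a unit vector $a$, split $\mathbb E[\psi\langle a,\xi\rangle]$ according to whether $|\langle a,\xi\rangle|\le h$. The two pieces are at most $h(b+\gamma)$ and $6Ge^{-h^2/2}$. ∎

We next compare each matrix increment with the true curvature. The lower bound holds surely, while the upper bound holds in expectation.

**Lemma 4.** Let $M=M_{\mathcal I}$ and $X=X_{\mathcal I}$. With the expectation taken over $N$ and $N'$,
$$X\succeq\tfrac12M-\theta I,\qquad\mathbb EX\preceq2M+\frac{\mathrm{tr}M}{nh^2}I .$$

*Proof.* The matrix $\Delta=\tilde M'-\tilde M$ has norm at most $2\eta$, and $\|C\|\le1/\theta$. Hence
$$M-(\eta+\theta)I\preceq\tilde M'-\theta I\preceq\tilde M'C\tilde M'\preceq2X+2\Delta C\Delta^\top\preceq2X+\frac{8\eta^2}{\theta}I.$$
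Since $\eta\le\theta/4$, the first claim follows.

The matrix $C$ depends on $N'$ but not on $N$. Therefore
$$\mathbb E[X\mid N']=MCM+\mathbb E[NCN^\top\mid N'].$$
For the first term, $C^{1/2}MC^{1/2}\preceq C^{1/2}(\tilde M'+\eta I)C^{1/2}\preceq2I$. It follows that $M^{1/2}CM^{1/2}\preceq2I$, and so $MCM\preceq2M$.

For the second term, Weyl's inequality matches each eigenvalue of $\tilde M'$ that is at least $\theta$ with an eigenvalue of $M$ that is at least $\theta/2$. Thus $\mathrm{tr}\,C\le2\,\mathrm{tr}(M)/\theta^2$. Now apply Lemma 2 and $2\eta^2/\theta^2\le h^{-2}$. ∎

**Lemma 5 (Total cost of the noise).** In every stage,
$$\sum_k\gamma_k\le\Lambda/h,\qquad\sum_{\mathcal I}\mathrm{tr}M_{\mathcal I}\le nh^2.$$

*Proof.* Let $P_k=I+\beta\sum_{r<k}H_r$. In the sum that defines $Q_k$, keep only the increments of the intervals in $\mathcal D(k)$. Lemma 4 and monotonicity give
$$Q_k\succeq\tfrac12P_k-h\theta Q_k,$$
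so $P_k\preceq3Q_k$.

Summing Lemma 1 over the losses of step $k$ gives $\beta H_k\preceq(3G\beta/s)Q_k\preceq Q_k$. Hence $P_{k+1}\preceq4Q_k$. By concavity of $\log\det$,
$$\sum_k\beta\,\mathrm{tr}(Q_k^{-1}H_k)\le4\sum_k\mathrm{tr}\big(P_{k+1}^{-1}(P_{k+1}-P_k)\big)\le4\log\det P_{K+1}\le nh. \tag{3}$$
The last inequality uses $\|P_{K+1}\|\le1+18mT/\varsigma$.

Multiplying (3) by $s^2/\beta=\Lambda/(nh^2)$ gives the first claim. For the second, note that $\mathrm{tr}M_{\mathcal I}\le\sum_{r\in\mathcal I}\beta\,\mathrm{tr}(Q_r^{-1}H_r)$ and that each step lies in at most $h$ intervals. ∎

**Lemma 6 (Cost of the smaller stepsize).** In every stage,
$$\mathbb E\|\hat u\|_{Q_K}\le3+\frac1\Lambda\,\mathbb E\sum_kb_k .$$

*Proof.* Let $V_k=\|\hat u\|_{Q_k}$ and $a_r=\|S_rH_r\hat u\|$. For $r\le k$,
$$\hat u^\top H_r\hat u=\langle S_r^{-1}\hat u,S_rH_r\hat u\rangle\le V_ra_r/s\le V_ka_r/s .$$
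Let $\mathbb E_k$ denote expectation given all noise drawn before step $k$. Summing over the intervals that end at $k$, put $\delta_k=\sum_{\mathcal I}\mathrm{tr}(M_{\mathcal I})/(2nh^2)$. Use Lemma 4 and the inequality $V_{k+1}\le V_k+(V_{k+1}^2-V_k^2)/(2V_k)$ to get
$$\mathbb E_kV_{k+1}\le(1+\delta_k)V_k+\frac\beta s\sum_{\mathcal I\text{ ending at }k}\ \sum_{r\in\mathcal I}a_r .$$

The product $\prod_{r\le k}(1+\delta_r)$ is determined by the conditioning. By Lemma 5 it lies in $[1,e^{1/2}]$. Divide by this product, take expectations and telescope:
$$\mathbb EV_K\le2\Big(\sqrt2+\frac{\beta h}{s}\,\mathbb E\sum_ra_r\Big).$$
Lemmas 3 and 5 give $\sum_ra_r\le h\sum_rb_r+2\Lambda$. Since $\beta h/s=1/(h^2\Lambda)$, the claim follows. ∎

Define the regret and the potential of stage $j$ by
$$\mathcal R^j=\sum_k\big(F_k(x_k^j)-F_k(u)\big),\qquad\Phi^j=\mathbb E\Big[2\mathcal R^j+\sum_kb_k^j\Big].$$

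**Lemma 7.** For $j\ge1$, we have $\Phi^j\le\frac12\Phi^{j-1}+38\Lambda$.

*Proof.* Write $q_k=q_k^j$, $\Sigma_k=\sum_{r<k}q_r$ and $A_k=\Lambda(Q_k^{j-1})^{1/2}$. Put $y_k=-A_k^{-1}\Sigma_k$ and $\zeta_k=-A_k^{-1}Z_k^j$. Then
$$\bar x_k^j=x_k^{j-1}+U_k^{j-1}(y_k+\zeta_k).$$

*The noiseless iterates.* The matrix square root is operator monotone, so $\Lambda I\preceq A_k\preceq A_{k+1}$. We have the identity
$$2\langle q_k,y_k\rangle=\|q_k\|_{A_k^{-1}}^2+\|\Sigma_k\|_{A_k^{-1}}^2-\|\Sigma_{k+1}\|_{A_k^{-1}}^2 .$$
Sum it over $k$, use monotonicity, and apply Young's inequality to $\langle\Sigma_{K+1},\hat u/2\rangle$. This gives
$$\sum_k\langle q_k,y_k-\hat u/2\rangle\le\tfrac18\hat u^\top A_K\hat u+\frac{18G^2K}{\Lambda}\le\frac\Lambda4\|\hat u\|_{Q_K^{j-1}}+18\Lambda. \tag{4}$$
The last step uses $\hat u^\top Q^{1/2}\hat u\le\|\hat u\|\,\|\hat u\|_Q$.

*Moving the noise into the comparator.* Let
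$$z_k=x_k^{j-1}+2U_k^{j-1}\zeta_k,\qquad c_k=\tfrac12z_k+\tfrac12u.$$
Then $\bar x_k^j-c_k=U_k^{j-1}(y_k-\hat u/2)$. By Lemma 2, $2\zeta_k=S_k^{j-1}\omega_k$, where $\omega_k=-2Z_k^j/(\Lambda s)$ has coordinates in $[-\frac12,\frac12]$. Hence $\|U_k^{j-1}\zeta_k\|\le\frac12$ and $c_k\in\mathcal B$.

The projection property gives $\langle e_k^j,\bar x_k^j-c_k\rangle\ge\|\bar x_k^j-x_k^j\|$. Since $\|g_k^j\|\le G$,
$$\langle g_k^j,x_k^j-c_k\rangle\le\langle g_k^j+Ge_k^j,\bar x_k^j-c_k\rangle=\langle q_k,y_k-\hat u/2\rangle. \tag{5}$$
In the other direction, part 2 of Lemma 3 and the definition of $b_k^j$ give
$$2\langle g_k^j,x_k^j-c_k\rangle\ge2F_k(x_k^j)-F_k(z_k)-F_k(u)+b_k^j-2\gamma_k^j. \tag{6}$$

*Averaging the noise.* The stages below $j$ never use a post of stage $j$, and the losses are fixed in advance. Thus $\omega_k$ is independent of $x_k^{j-1}$ and $S_k^{j-1}$.

A symmetric variable in $[-\frac12,\frac12]$ is dominated in convex order by a uniform sign times $\sqrt{2/\pi}$. The latter is the conditional mean of a standard Gaussian given its sign, so it is in turn dominated by the Gaussian. Replace the independent coordinates of $\omega_k$ by Gaussians one at a time, and apply part 1 of Lemma 3:
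$$\mathbb EF_k(z_k)\le\mathbb EF_k\big(x_k^{j-1}+U_k^{j-1}S_k^{j-1}\xi\big)\le\mathbb E\big[F_k(x_k^{j-1})+\gamma_k^{j-1}\big]. \tag{7}$$

Combining (4)–(7) with Lemmas 5 and 6 gives
$$\Phi^j\le\mathbb E\mathcal R^{j-1}+\frac{3\Lambda}{h}+\frac{3\Lambda}2+\frac12\mathbb E\sum_kb_k^{j-1}+36\Lambda\le\frac12\Phi^{j-1}+38\Lambda.\qquad∎$$

**Theorem 2.** Under Assumptions 1 and 2, every learner satisfies
$$\mathbb E[R_D]=O\Big(m\sqrt{\tau T}+\frac{\sqrt m\,d^{3/2}\log^{10}(2mdT)}{\epsilon}\Big).$$

*Proof.* Let $u$ be the minimizer in Definition 2. Since $x_k^0=0$, we have $\Phi^0\le4GK+\Lambda$. Lemma 7 then gives
$$\Phi^h\le2^{-h}(4GK+\Lambda)+76\Lambda\le78\Lambda .$$
As $b_k^h\ge0$, it follows that $\mathbb E\mathcal R^h\le39\Lambda$. Add the bounds for the two copies and the $O(1)$ costs of preprocessing and conditioning. Finally, $G\sqrt K\le2m\sqrt{2\tau T}$. ∎

**Theorem 3.** For $0<\delta\le1/2$, a Gaussian version of Algorithm 1 is $(\epsilon,\delta)$-differentially private and satisfies
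$$\mathbb E[R_D]=O(m\sqrt{\tau T})+\tilde O\big(d\sqrt{m\log(1/\delta)}/\epsilon\big).$$

*Proof.* Let $\rho=\epsilon^2/(16\log(1/\delta))$ and $\Lambda=G\sqrt K+nh^{10}\sqrt{m/\rho}$. Use Gaussian noise with standard deviations $\mu_1=48h^2/\sqrt\rho$ and $\mu_2=96/(h\Lambda\sqrt\rho)$.

A Gaussian release with Euclidean sensitivity $\Delta$ and standard deviation $\mu$ is $\Delta^2/(2\mu^2)$-zero-concentrated private, and these parameters add under adaptive composition [24]. By Lemma 1 their sum is at most $\rho$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy [24], and hence $(\epsilon,\delta)$-privacy.

The bounds $h^2\sqrt m\mu_1\le48\Lambda s/h$ and $h^2\sqrt{mn}\mu_2\le96h^{-9}$ still hold, so Lemma 2 holds. The rest of the analysis uses the noise only through that lemma. ∎

**Computation.** Each learner keeps $O(d^2h^2)$ numbers as running sums, apart from messages in transit. It posts at most that many numbers per block and never revisits a loss.

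The expectations in (1) can be estimated from subgradients of the original loss and projections onto $W$, using integration by parts for the Hessian. Polynomially many samples give any inverse-polynomial error and failure probability. Project each Hessian estimate onto the positive semidefinite cone, and scale down any estimate that violates Lemma 1 for $k=r$. Privacy then holds exactly.

The sampling errors are negligible compared with $\mu_1$ and $\mu_2$. They change the law of the posts by at most $1/(mT)$ in total variation, and hence the expected regret by $O(1)$. The algorithm therefore uses $\mathrm{poly}(d,m,T)$ arithmetic operations and oracle calls.

## 5 Application to Private Distributed Offline Learning

Suppose each learner holds $T$ losses satisfying Assumption 1, all drawn independently from one distribution with mean loss $F$.

**Theorem 4.** There is a polynomial-time, $\epsilon$-differentially private protocol whose output $\bar w$ satisfies
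$$\mathbb EF(\bar w)-\min_WF=O\Big(\frac1{\sqrt{mT}}\Big)+\tilde O\Big(\frac{d^{3/2}}{\sqrt m\,T\epsilon}\Big).$$

*Proof.* Run one copy of Algorithm 1 with one loss per step, waiting for the posts after each step. Then $G=2$ and $K=mT$, and Section 4 applies unchanged. Against a minimizer of $F$, the expected regret is at most $39\Lambda+O(1)$.

Each prediction is independent of the loss of its own step. Let $\bar w$ be the average prediction, apply Jensen's inequality, and divide by $mT$. ∎

## 6 Lower Bounds

In this section $W$ is the unit ball. The learners may interact without limit between rounds.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. If $T\ge d^2/\epsilon$, then every $\epsilon$-differentially private protocol has, on some losses satisfying Assumption 1,
$$\mathbb E[R_D]\ge c\,(\sqrt m\,d+d^{3/2})/\epsilon .$$

*Proof.* We prove the two terms separately. All losses not specified below are zero.

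*The term $\sqrt m\,d/\epsilon$.* Let $z_1,\dots,z_m$ be independent and uniform on $\{\pm1\}^d$. For the first $T_0=\lfloor d/(16\epsilon)\rfloor+1$ rounds, learner $i$ receives the loss $-\langle z_i,w\rangle/\sqrt d$. Let $\Pi$ be the transcript up to and including the predictions of round $T_0$, and put $\bar z_i=\mathbb E[z_i\mid\Pi]$.

By group privacy, the posterior of $z_i$ has density at most $e^{d/16}$ relative to the prior. Since the prior is 1-subgaussian, the variational formula for relative entropy gives $\|\bar z_i\|^2\le d/8$.

Each message depends only on earlier messages and on its sender's data and coins. The $z_i$ are therefore independent given $\Pi$. For $i\ne i'$ this gives $\mathbb E\langle\bar z_i,\bar z_{i'}\rangle=\mathbb E\langle z_i,z_{i'}\rangle=0$. Every prediction $w$ in $\Pi$ thus satisfies
$$\mathbb E\Big\langle w,\sum_iz_i\Big\rangle\le\mathbb E\Big\|\sum_i\bar z_i\Big\|\le\sqrt{md/8}.$$
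Khintchine's inequality gives $\mathbb E\|\sum_iz_i\|\ge\sqrt{md/2}$. The expected regret is therefore at least $T_0\sqrt{m/8}$. This also proves the theorem for $d=1$.

*The term $d^{3/2}/\epsilon$.* Let $k=\lfloor d/2\rfloor$, and write the first $2k$ coordinates of a point as $(p,q)\in\mathbb R^k\times\mathbb R^k$. Let $A$ be a $k\times k$ matrix with independent $N(0,1/k)$ entries. Then $\|A\|\le5$ with probability at least $0.9$. Let $b$ be uniform on $\{\pm a\}^k$, where $a=1/(6\sqrt k)$.

When $\|A\|\le5$, learner 1 receives $k$ phases of $T_1=\lfloor k/\epsilon\rfloor$ rounds each. The loss in phase $j$ is
$$f_j(p,q)=\tfrac17\big(\|q-Ap\|+\|(p-b)_{1:j}\|\big).$$
These losses are convex and 1-Lipschitz, and they all vanish at $(b,Ab)\in W$.

Let $(p_j,q_j)$ be the average prediction in phase $j$, and set $p_0=q_0=0$. Fix a small constant $\alpha$. Suppose for contradiction that the expected regret is always at most $\alpha akT_1/112$.

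Call phase $j$ *accurate* if $7f_j(p_j,q_j)\le\alpha a$, and regard phase 0 as accurate. By convexity, the expected number of inaccurate phases is at most $k/16$. Call $j$ *good* if phases $j-1$ and $j$ are accurate and $|b[j]-p_{j-1}[j]|\ge a$. The last event has probability at least $1/2$, because $b[j]$ is independent of $p_{j-1}$. The expected number of good indices is thus at least $3k/8$. With probability at least $1/8$, there are $r\ge k/4$ of them.

Let $P$ and $Y$ have the columns $p_j-p_{j-1}$ and $q_j-q_{j-1}$ for the good $j$. Put $\lambda=(2\alpha a)^{-2}$. We claim that
$$\lambda\|AP-Y\|_F^2\le r,\qquad\det(I+\lambda P^\top P)\ge(4\alpha)^{-2r}. \tag{8}$$
The first inequality follows from accuracy.

For the second, the rows of $P$ with good indices form a matrix $P_0+E$. Here $P_0$ is lower triangular with diagonal entries of magnitude at least $a$, and every column of $E$ has norm at most $2\alpha a$. We have $P_0^\top P_0\preceq2P^\top P+2E^\top E$. Also $\det(I+X+X')\le\det(I+X)\det(I+X')$ for $X,X'\succeq0$. Hence
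$$(8\alpha^2)^{-r}\le\det\big(\tfrac\lambda2P_0^\top P_0\big)\le\det(I+\lambda P^\top P)\det(I+\lambda E^\top E)\le2^r\det(I+\lambda P^\top P),$$
which proves (8).

Let $\mathcal E$ be the event that (8) holds for some index set of size $r\ge k/4$. It depends only on $A$ and the predictions. We have shown that $\Pr[\mathcal E\text{ and }\|A\|\le5]\ge0.9/8$.

Now run the protocol on zero losses, so that its predictions are independent of $A$. For fixed $P$ and $Y$, Gaussian integration gives
$$\mathbb E\exp\big(-\tfrac{\lambda k}2\|AP-Y\|_F^2\big)\le\det(I+\lambda P^\top P)^{-k/2}.$$
By Markov's inequality, each index set satisfies (8) with probability at most $e^{kr/2}(4\alpha)^{kr}\le(7\alpha)^{k^2/4}$.

The two runs differ in at most $k^2/\epsilon$ losses. Group privacy and a union bound give
$$0.9/8\le e^{k^2}\,2^k\,(7\alpha)^{k^2/4}.$$
This is false for a small absolute constant $\alpha$. Some input therefore has expected regret above $\alpha akT_1/112=\Omega(d^{3/2}/\epsilon)$. ∎

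The last statement applies the connection between privacy and information complexity from [19].

**Proposition 1.** Let $m=2$, let $d$ be large enough, and let messages be finite bit strings. If the losses are 1-Lipschitz but need not be convex, then every $\epsilon$-differentially private protocol has worst-case expected regret above $T/12$ for all $T\le c\,2^d/\epsilon$.

*Proof.* Choose $2^d$ points of $W$ at mutual distances at least $1/2$. Given subsets $X_1$ and $X_2$ of these points, learner $i$ always receives the loss $\min\{1/4,\mathrm{dist}(w,X_i)\}$.

Suppose the expected regret is at most $T/12$. If the sets intersect, the prediction in a random round has total loss below $1/4$ with probability at least $2/3$. Its nearest chosen point then lies in both sets. Announcing this point and two membership bits decides disjointness with error at most $1/3$.

By group privacy, this protocol reveals $O(\epsilon T+1)$ bits of information about the sets, under any input distribution. But every protocol that decides disjointness on $2^d$ elements with error at most $1/3$ reveals $\Omega(2^d)$ bits under some input distribution [25]. ∎

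## 7 Conclusion and Discussion

For convex Lipschitz losses, a network with no trusted party attains the optimal non-private regret plus a privacy cost that is polylogarithmic in the horizon. Noisy sums of gradients and smoothed Hessians are enough to achieve this.

We have not determined the joint dependence on $m$ and $d$. For long horizons, and up to logarithms, the privacy term lies between $(\sqrt m\,d+d^{3/2})/\epsilon$ and $\sqrt m\,d^{3/2}/\epsilon$. We do not claim that the exponent of $d$ in Theorem 3 is optimal.

The regret analysis requires the losses to be fixed in advance, which is used in (7). The logarithmic factors are large and have not been optimized. The messages contain $\tilde O(d^2)$ numbers, and it would be useful to know whether $\tilde O(d)$ suffice.

## References

[1] C. Li, P. Zhou, G. Chen, T. Jiang. Differentially private distributed online learning. arXiv:1505.06556, 2015.

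[2] F. Yan, S. Sundaram, S. Vishwanathan, Y. Qi. Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties. *IEEE TKDE*, 2013.

[3] Y. Wan et al. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173, 2024.

[4] C. Gao, A. Lowy, X. Zhou, S. Wright. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690, 2024.

[5] N. Agarwal, K. Singh. The price of differential privacy for online learning. *ICML*, 2017.

[6] P. Jain, P. Kothari, A. Thakurta. Differentially private online learning. *COLT*, 2012.

[7] A. Thakurta, A. Smith. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. *NeurIPS*, 2013.

[8] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[9] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

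[10] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.

[11] H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620, 2024.

[12] A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

[13] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[14] S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

[15] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.

[16] A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. *NeurIPS*, 2015.

[17] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

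[18] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

[19] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[20] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[21] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.

[22] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[25] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
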